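\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,left=1in,right=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\midr}{mid}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}

\title{Anti-concentration inequalities and optimal rates for the hydrodynamic limit of a two-species stochastic particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely Klobusicky's two-species model of grain boundary coarsening can follow its kinetic limit. Let $D_n$ be the largest Kolmogorov-Smirnov distance between the $n$-particle system and its limit, over a time interval which ends after removals have begun and before Species 2 is exhausted. For continuous, compactly supported data, with particles started at quantiles, we prove that
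\[
-\log\prob(D_n\le\veps)\asymp\frac1{n\veps^2}\log^3\frac1{n\veps^2}
\qquad\text{for}\qquad C\,\frac{\log^{3/2}n}{n}\le\veps\le\frac c{\sqrt n}.
\]
No initial state and no order of mutations gives an error below $c\log n/n$. If the density of Species 2 is doubling, the estimate above extends down to $C\log n/n$, so this bound is attained up to a constant. For every $r$, however, we construct $C^r$ data for which the best order of mutations from the quantile state has error of order $\log^{3/2}n/n$. The proofs combine barrier solutions of a renewal equation with an oscillation potential and subgaussian vector balancing.
\end{abstract}

\section{Introduction}

In a planar grain boundary network moving by curvature, the area of a cell changes at a rate proportional to its number of sides minus six \cite{vN,Mul}. Cells with few sides vanish, and their neighbors then gain or lose sides. Klobusicky, Menon, and Pego \cite{KMP} modeled this with a system of particles which drift on a half line and change species at random whenever one of them reaches the origin. Concentration inequalities for simplified versions of this system were proved for one species in \cite{KM} and for two species in \cite{K}.

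The model of \cite{K} is our subject. Particles of Species 1 move left at unit speed, and particles of Species 2 are at rest. Each arrival at the origin deletes the arriving particle and converts a uniformly chosen particle of Species 2 to Species 1. The limiting densities solve
\begin{equation}\label{kin}
\partial_tf_1-\partial_xf_1=\frac{f_1(0,t)f_2}{N_2(t)},\qquad
\partial_tf_2=-\frac{f_1(0,t)f_2}{N_2(t)},\qquad f_j(\cdot,0)=\bar f_j,
\end{equation}
where $N_j(t)=\int f_j(x,t)\,dx$. Let $D_n$ be the supremum over $t\le T'$ of the Kolmogorov-Smirnov distance between the $n$-particle system and this solution. For compactly supported Lipschitz data, $T'$ before the extinction of Species 2, small $\veps$, and $n>n(\veps)$, Theorem 4 of \cite{K} states that
\begin{equation}\label{old}
\prob_n(D_n\ge\veps)\le C\veps^{-2}\exp(-\tilde C\veps^5n).
\end{equation}
No lower bound for $D_n$ is given there.

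In this paper, we determine how small $D_n$ can be and how unlikely it is to be small. We assume that the data are continuous and compactly supported, and that some, but not all, of Species 2 has mutated by time $T'$ in the limit. With particles started at quantiles as in \cite{K}, we show that for large $n$
\begin{equation}\label{main}
-\log\prob_n(D_n\le\veps)\asymp\frac1{n\veps^2}\log^3\frac1{n\veps^2}
\end{equation}
whenever $C\log^{3/2}n/n\le\veps\le c/\sqrt n$. In particular, no improvement of (\ref{old}) can give a rate of convergence faster than $n^{-1/2}$.

The left end of the distribution of $D_n$ is the best accuracy available if random selection is replaced by any other rule. It depends on the data. When $\bar f_2$ is doubling, (\ref{main}) holds down to $\veps=C\log n/n$, and the probability is zero below $c\log n/n$. At this scale the right side of (\ref{main}) has order $n\log n$, which is the logarithmic cost of prescribing every mutation. On the other hand, there are data with any given number of continuous derivatives for which the probability is already zero below $c\log^{3/2}n/n$. Thus the range of (\ref{main}) cannot be extended downward, beyond constants, under the hypotheses of \cite{K}.

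The exponent in (\ref{main}) is that of the small ball problem for the Brownian sheet, where the lower bound for the probability is due to Lifshits and Tsirelson and to Bass \cite{Bass}, and the upper bound to Talagrand \cite{Tal}. We use no Gaussian approximation, since our estimates reach errors of $O(\log n)$ particles. The two logarithmic scales are familiar from discrepancy theory. The bound $\log n$ comes from Schmidt's theorem \cite{Sch}. Nikolov \cite{Nik} proved the bound $O(\log^{3/2}n)$ for Tusn\'ady's problem of coloring planar points, and Wei \cite{Wei} recently proved that it is sharp. Approximation of general measures by freely placed points is treated in \cite{ABN} and, for the plane, in \cite{Maga}. Here the points are not free: positions are prescribed, and the time of each mutation depends on the earlier choices. We must also count the accurate orders of mutation, and our example must be built from just two densities on the line.

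Section \ref{model} describes the model and states the results. Section \ref{anti} proves the upper bound for the probability in (\ref{main}). It adapts Wei's method of revealing digits and tracking an average oscillation, with an added estimate for nearly empty boxes which carries the method down to the scale $\log n$. Section \ref{constr} proves the matching lower bound. We trap the removal times between deterministic barriers, and then use a theorem of Kulkarni, Reis, and Rothvoss \cite{KRR} to change the law of the mutations at a controlled cost. Section \ref{example} constructs the example.

\section{Particle model and statement of results}\label{model}

\subsection{The kinetic limit}

Functions of time or position are extended by zero to negative arguments. Let $F_j(z)=\int_0^z\bar f_j$ and $F=F_2/N_2(0)$. The total loss $L(t)=\int_0^tf_1(0,s)\,ds$ is the locally bounded solution of the renewal equation
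\begin{equation}\label{renew}
L(t)=F_1(t)+\int L(t-x)\,dF(x),
\end{equation}
which we use to define $L$ for all $t\ge0$. Our standing assumption is the following.
\begin{itemize}
\item[(A)] The densities $\bar f_1,\bar f_2$ are continuous, nonnegative, and compactly supported on $[0,\infty)$, with $N_1(0)+N_2(0)=1$ and $N_2(0)>0$. The time $T'$ satisfies $0<L(T')<N_2(0)$.
\end{itemize}
Write $\mu_j(t,dx)=f_j(x,t)\,dx$. Integrating the explicit solution in \cite[Theorem 1]{K} gives, for $t\le T'$ and $z\ge0$,
\begin{align}
\mu_1(t,[0,z])&=F_1(t+z)-L(t)+\int L\big(t\wedge(t+z-x)\big)\,dF(x),\label{mu1}\\
\mu_2(t,[0,z])&=F_2(z)-L(t)F(z).\label{mu2}
\end{align}
The integral in (\ref{mu1}) is the $dL(s)\,dF(x)$ measure of the set $\{s\le t,\ s+x\le t+z\}$.

\subsection{The particle system and its mutation order}

An initial state consists of positive positions $y_1,\dots,y_m$ in Species 1 and $x_1\le\dots\le x_N$ in Species 2, with $m+N=n$. We generate the process from a uniformly random permutation $\sigma$ of $\{1,\dots,N\}$, the \emph{mutation order}: the $k$th removal converts the particle at $x_{\sigma(k)}$. Simultaneous removals are handled one after another. If Species 2 runs out, removals continue without mutations; this convention does not affect the results.

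Let $\tau_k$ be the time of the $k$th removal, and put $\Lambda(t)=\#\{k:\tau_k\le t\}$ and $Y(t)=\#\{i:y_i\le t\}$. The particle converted at time $\tau_i$ reaches the origin at time $\tau_i+x_{\sigma(i)}$. Hence, for $k\le N$,
\begin{equation}\label{tau}
\tau_k\le t\quad\Longleftrightarrow\quad Y(t)+\#\{i<k:\tau_i+x_{\sigma(i)}\le t\}\ge k.
\end{equation}
The empirical measures $\mu_j^n(t)$ give mass $1/n$ to each particle of Species $j$. While $\Lambda(t)\le N$,
\begin{align}
n\mu_1^n(t,[0,z])&=Y(t+z)-\Lambda(t)+\#\{i\le\Lambda(t):\tau_i+x_{\sigma(i)}\le t+z\},\label{emp1}\\
n\mu_2^n(t,[0,z])&=n\mu_2^n(0,[0,z])-\#\{i\le\Lambda(t):x_{\sigma(i)}\le z\}.\label{emp2}
\end{align}
The error studied in \cite{K} is
\[
D_n=D_n(\sigma)=\sup_{t\le T'}\sum_{j=1}^2\sup_{z\ge0}\big|\mu_j^n(t,[0,z])-\mu_j(t,[0,z])\big|.
\]

The \emph{quantile state} has $m=\lfloor nN_1(0)\rfloor$ and
\[
y_i=F_1^{-1}(i/n),\qquad x_j=F_2^{-1}\big((j-\vartheta)/n\big),\qquad\vartheta=nN_1(0)-m.
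\]
This is the initial state of \cite[(34)]{K}, with a sign misprint corrected. Every particle lies in the support of the density of its species. Since $F(x_j)=(j-\vartheta)/(N-\vartheta)$, we have
\begin{equation}\label{quant}
|Y(z)-nF_1(z)|\le1,\qquad|n\mu_2^n(0,[0,z])-nF_2(z)|\le1,\qquad|F(x_j)-j/N|\le1/N.
\end{equation}

\subsection{Main results: anti-concentration inequalities and optimal rates}

Put $\Psi(R)=R\log^3R$. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ denotes comparability up to such constants. In the theorems, the constants and the meaning of ``large $n$'' depend only on $\bar f=(\bar f_1,\bar f_2)$ and $T'$.

Our first result bounds the error from below.

\begin{theorem}\label{lower}
Assume (A). There are $c_1,c_2,c_3>0$ such that the following hold for all large $n$ and every initial state of $n$ particles.

(a) Every mutation order has $D_n\ge c_1\log n/n$.

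(b) For $0<\veps\le c_2/\sqrt n$,
\[
\prob_n(D_n\le\veps)\le\exp\Big(-c_3\Psi\Big(\frac1{n\veps^2}\Big)\Big).
\]
\end{theorem}

We call $\bar f_2$ \emph{doubling} if its support is an interval $[x_-,x_+]$ and, for some $\beta>0$, each half of every subinterval of $[x_-,x_+]$ carries at least a fraction $\beta$ of the mass of that subinterval. This includes densities comparable to $(x-x_-)^a(x_+-x)^b$ with $a,b\ge0$.

\begin{theorem}\label{upper}
Assume (A), and start from the quantile state. There are $C_1,C_2,c_4>0$ such that for all large $n$ and $C_1\log^{3/2}n/n\le\veps\le c_4/\sqrt n$,
\[
\prob_n(D_n\le\veps)\ge\exp\Big(-C_2\Psi\Big(\frac1{n\veps^2}\Big)\Big).
\]
If $\bar f_2$ is doubling, the same holds for $C_1\log n/n\le\veps\le c_4/\sqrt n$.
\end{theorem}

The doubling condition cannot be replaced by any finite order of smoothness.

\begin{theorem}\label{counter}
For every integer $r\ge1$ there are $\bar f_1,\bar f_2\in C^r$ satisfying (A) with $T'=1$, and $c_5>0$, with the following property. For all large $n$, every mutation order from the quantile state has
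\[
D_n\ge c_5\log^{3/2}n/n.
\]
\end{theorem}

Theorems \ref{lower} and \ref{upper} together give (\ref{main}). An event of positive probability contains a mutation order, so for the quantile state they also give
\[
c\,\frac{\log n}n\le\min_\sigma D_n(\sigma)\le C\,\frac{\log^{3/2}n}n.
\]
The left side is the true order when $\bar f_2$ is doubling, and the right side is the true order for the data of Theorem \ref{counter}.

We also obtain the fastest rate at which the strong law in \cite[Corollary 1]{K} holds along a subsequence.

\begin{cor}
Assume (A), and start from quantile states. Under $\prod_n\prob_n$, the quantity
\[
\liminf_{n\to\infty}\frac{\sqrt{n\log n}}{(\log\log n)^{3/2}}\,D_n
\]
is almost surely equal to a constant in $(0,\infty)$.
\end{cor}

\begin{proof}
For $\veps_n=a(\log\log n)^{3/2}/\sqrt{n\log n}$ we have $\Psi(1/(n\veps_n^2))\sim a^{-2}\log n$. Hence $\sum_n\prob_n(D_n\le\veps_n)$ converges for small $a$ and diverges for large $a$. Apply the two Borel-Cantelli lemmas and the zero-one law.
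\end{proof}

Finally, no rule with bounded bias reaches the rate $\log n/n$.

\begin{cor}
Assume (A) and fix $B\ge1$. Consider any initial state and any selection rule which, given the past, picks each particle of Species 2 with at most $B$ times its uniform probability. There is $c=c(\bar f,T',B)>0$ such that, for large $n$, $D_n>c\log^{3/2}n/n$ with probability at least $1-e^{-n}$.
\end{cor}

\begin{proof}
The law of $\sigma$ is at most $B^n\prob_n$, and $\Psi(1/(n\veps^2))\sim n/c^2$ for $\veps=c\log^{3/2}n/n$. Apply Theorem \ref{lower}(b) with $c$ small.
\end{proof}

\section{Anti-concentration for the particle system}\label{anti}

In this section we prove Theorem \ref{lower}. We first treat independent samples in Section \ref{oscsec}, where all constants are absolute, and pass to the particle system in Section \ref{pf1}. We use Schmidt's theorem \cite{Sch} in the following form. There is an absolute $c_S>0$ such that for all $K\ge2$ and $u_1,\dots,u_K\in[0,1]$,
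\begin{equation}\label{schmidt}
\max_{k\le K}\sup_{y\in[0,1]}\big|\#\{i\le k:u_i\le y\}-ky\big|\ge c_S\log K.
\end{equation}

\subsection{Oscillation estimates}\label{oscsec}

Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$, and put $S(k,y)=\#\{i\le k:U_i\le y\}$. Let $g(k,y)$ be a deterministic function, right continuous in $y$. Write $\|S-g\|$ for the supremum of $|S-g|$ over $1\le k\le K$ and $y\in[0,1]$.

Fix integers $b,h\ge1$ with $M:=b5^h\le K$. Let $\mathcal W_j$ be the partition of $\{1,\dots,M\}$ into windows of $b5^j$ consecutive integers. A window $I\in\mathcal W_{j+1}$ consists of five windows $I_1,\dots,I_5\in\mathcal W_j$, listed in order. For $0\le j<h$, a \emph{box of level $j$} is a pair $B=(I,J)$, where $I\in\mathcal W_{j+1}$ and $J=[(l-1)5^{-j},l5^{-j})$ with $1\le l\le5^j$. There are $5^{h-1}$ boxes of each level. Put
\[
\nu(B)=\#\{i\in I_2\cup I_3\cup I_4:U_i\in J\}.
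\]
The next lemma follows the method of \cite{Wei}. Its last assertion requires no information about the counts $\nu(B)$. This is what lets us estimate probabilities much smaller than $e^{-K}$.

\begin{lemma}\label{osc}
There is an absolute $\kappa>0$, and there are random variables $\gamma_0,\dots,\gamma_{h-1},Z$, such that almost surely
\begin{equation}\label{gain}
2\|S-g\|\ge\sum_{j<h}\gamma_j+Z,\qquad\gamma_j\ge\kappa\avg_{B\text{ of level }j}\sqrt{\nu(B)},
\end{equation}
and for every $\lambda>0$,
\begin{equation}\label{ztail}
\prob(Z\le-\lambda h\sqrt b)\le\exp(-\lambda^2h5^h/13).
\end{equation}
If $g(k,y)=ky$, then also $\gamma_j\ge\kappa\sqrt b$ almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by the first $j$ base five digits of each $U_i$, and let $p_{i,j}(y)=\prob(U_i\le y\mid\mathcal F_j)$. Let $g^*(k,\cdot)$ be the linear interpolant of $g(k,\cdot)$ on the grid $5^{-h}\Z$. Define
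\[
X_j(k,y)=\sum_{i\le k}p_{i,j}(y)-g^*(k,y),\qquad
\Phi_j=\int_0^1\avg_{I\in\mathcal W_j}\osc_IX_j(\cdot,y)\,dy,
\]
where $\osc_I=\max_I-\min_I$. Since $X_h(k,\cdot)$ is the interpolant of $(S-g)(k,\cdot)$, we have $\Phi_h\le2\|S-g\|$. Set
\[
\gamma_j=\E[\Phi_{j+1}\mid\mathcal F_j]-\Phi_j,\qquad
Z=\sum_{j<h}\big(\Phi_{j+1}-\E[\Phi_{j+1}\mid\mathcal F_j]\big).
\]
As $\Phi_0\ge0$, the first inequality in (\ref{gain}) follows.

Changing digit $j+1$ of one $U_i$ adds $\delta(y)\one(k\ge i)$ to $X_{j+1}$, where $|\delta|\le1$ and $\delta$ vanishes outside an interval of length $5^{-j}$. This affects the oscillation in only one of the $5^{h-j-1}$ windows, so $\Phi_{j+1}$ changes by at most $5^{1-h}$. The exponential moment form of the bounded differences inequality, applied conditionally at each level, gives $\E e^{\theta Z}\le\exp(\theta^2hM5^{2-2h}/8)$ for all real $\theta$. Markov's inequality yields (\ref{ztail}).

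It remains to bound $\gamma_j$. Write $\midr_I=(\max_I+\min_I)/2$. For any function on $I$ and any $a\ne a'$,
\[
\osc_I\ge\tfrac12(\osc_{I_a}+\osc_{I_{a'}})+|\midr_{I_a}-\midr_{I_{a'}}|.
\]
Give this inequality weight $2/5$, and give weight $1/5$ to $\osc_I\ge\osc_{I_l}$ for each of the other three windows. Applied to $X_{j+1}(\cdot,y)$, this gives
\begin{equation}\label{excess}
e_I(y):=\osc_I-\frac15\sum_{l=1}^5\osc_{I_l}\ge\frac25\,|\midr_{I_a}-\midr_{I_{a'}}|.
\end{equation}
The oscillation is convex and $X_j$ is a martingale in $j$. By Jensen's inequality,
\[
\gamma_j\ge\avg_{B\text{ of level }j}\gamma(B),\qquad
\gamma(B):=\frac1{|J|}\int_J\E[e_I(y)\mid\mathcal F_j]\,dy.
\]
Fix a box $B=(I,J)$, condition on $\mathcal F_j$, and write $\nu=\nu(B)$. We bound $\gamma(B)$ in two ways.

First, let $y$ lie in the middle fifth of $J$, and put
\[
W=\sum_{i\in I_2\cup I_3\cup I_4}\big(p_{i,j+1}(y)-p_{i,j}(y)\big).
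\]
Only the $\nu$ terms with $U_i\in J$ can be nonzero. They are independent, centered, and bounded by one. Each has variance at least $1/8$, because $p_{i,j}(y)\in[2/5,3/5]$ while $p_{i,j+1}(y)\in\{0,1\}$ with probability at least $4/5$. Thus $\E W^2\ge\nu/8$ and $\E W^4\le3\nu^2$, and H\"older's inequality gives $\E|W|\ge c\sqrt\nu$. Now $\midr_{I_5}-\midr_{I_1}=W+W'$, where $W'$ is conditionally independent of $W$. Since $W$ is centered, $\E|W+w|\ge\frac12\E|W|$ for every real $w$. By (\ref{excess}),
\begin{equation}\label{gain1}
\gamma(B)\ge c\sqrt\nu,
\end{equation}
which proves the second inequality in (\ref{gain}).

Second, suppose $g(k,y)=ky$. Let $y$ lie in the left half of $J$, let $y'=y+|J|/2$, and put $d(k)=X_{j+1}(k,y')-X_{j+1}(k,y)$. For $k\in I_2$ and $k'\in I_4$,
\[
d(k')-d(k)\le\nu-(k'-k)|J|/2\le\nu-b/2.
\]
Let $\phi(y)$ be the value of $\midr_{I_4}-\midr_{I_2}$ for $X_{j+1}(\cdot,y)$. Then
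\[
\phi(y')-\phi(y)\le\max_{I_4}d-\min_{I_2}d\le\nu-b/2.
\]
The average of $|\phi|$ over $J$ is therefore at least $b/4-\nu/2$. If $\nu\le b/4$, then (\ref{excess}) gives $\gamma(B)\ge b/20\ge\sqrt b/20$. If $\nu>b/4$, then (\ref{gain1}) gives $\gamma(B)\ge c\sqrt b$.
\end{proof}

We now choose $b$ and $h$. Part (b) below is a close variant of Wei's theorem, and is needed only in Section \ref{example}.

\begin{lemma}\label{ball}
There is an absolute $c>0$ such that the following hold for large $K$.

(a) If $g(k,y)=ky$ and $c_S\log K\le\Delta\le c\sqrt K$, then $\prob(\|S-g\|\le\Delta)\le\exp(-c\Psi(K/\Delta^2))$.

(b) For every $g$, we have $\prob(\|S-g\|\le c\log^{3/2}K)\le e^{-12K}$.
\end{lemma}

\begin{proof}
In both parts we take $h=\lfloor\log_5(K/b)\rfloor$, so that $M>K/5$.

For (a), let $R=K/\Delta^2$, $\ell=\log_5R$, and $b=\lceil(8\Delta/(\kappa\ell))^2\rceil$. Since $\ell\le\log K\le\Delta/c_S$, we have $b\le C\Delta^2/\ell^2$. Thus $K/b\ge R\ell^2/C\ge R$ when $R$ is large, and $h\ge\ell/2$. It follows that $\kappa h\sqrt b\ge4\Delta$ and $h5^h\ge cR\ell^3$. By Lemma \ref{osc}, the event $\|S-g\|\le\Delta$ forces $Z\le-\kappa h\sqrt b/2$, and (\ref{ztail}) applies.

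For (b), choose $\delta>0$ with $2(3e\delta/2)^{2/5}\le e^{-65}$. Call a level bad if the boxes with $\nu\ge b$ form at most a fraction $\delta$ of its boxes. The counts at one level sum to $3M/5$, and boxes with $\nu<b$ contribute at most $M/5$. At a bad level, therefore, some family of at most $\delta5^{h-1}$ boxes has total count at least $2M/5$. The total count of a fixed such family is a sum of independent indicators with mean at most $3\delta M/5$. By Chernoff's bound, a given level is bad with probability at most
\[
2^M(3e\delta/2)^{2M/5}\le e^{-65M}\le e^{-13K}.
\]
If no level is bad, then $\sum_j\gamma_j\ge2\lambda h\sqrt b$, where $\lambda=\kappa\delta/2$. Take $b=\lfloor b_0\log K\rfloor$ with $b_0=\lambda^2/1690$. For large $K$ we have $h\ge\frac12\log K$ and $h5^h\ge K/(10b_0)$, so the right side of (\ref{ztail}) is at most $e^{-13K}$. Outside an event of probability at most $(h+1)e^{-13K}\le e^{-12K}$, we obtain $\|S-g\|>\lambda h\sqrt b/2\ge c\log^{3/2}K$.
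\end{proof}

To compare independent samples with permutations, we need a standard one-dimensional estimate.

\begin{lemma}\label{order}
Let $U_{(1)}<\dots<U_{(N)}$ be uniform order statistics. For $\Delta\ge C$,
\[
\prob\Big(\max_j|NU_{(j)}-j|\le3\Delta\Big)\ge\exp\big(-C(1+N/\Delta^2)\big).
\]
\end{lemma}

\begin{proof}
Write $U_{(j)}=E_j/E_{N+1}$, where the $E_j$ are partial sums of independent unit exponentials. Since $NU_{(j)}-j=(N-E_{N+1})U_{(j)}+E_j-j$, it suffices that $|E_j-j|\le\Delta$ for all $j\le N+1$.

By the central limit theorem there is $p>0$ such that, for every $V\ge1$, each sign of $E_V-V$ has probability at least $2p$. Cut the walk $E_j-j$ into blocks of $V=\lfloor p\Delta^2/4\rfloor$ steps. By Kolmogorov's inequality, the walk moves farther than $\Delta/2$ during a block with probability at most $p$. So, with conditional probability at least $p$, it moves at most $\Delta/2$ and its net displacement is directed toward the origin (either direction being allowed at the origin). If this occurs in all $\lceil(N+1)/V\rceil$ blocks, the walk lies in $[-\Delta/2,\Delta/2]$ at the ends of blocks, and in $[-\Delta,\Delta]$ throughout.
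\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{pf1}

Suppose $D_n\le\veps<N_2(T')$. Put $\Delta=n\veps$, $K=\lfloor nL(T')\rfloor$, and $u_j=F(x_j)$. Species 2 is not exhausted by time $T'$, and $N\ge nN_2(0)-\Delta\ge K$. Comparing (\ref{mu2}) and (\ref{emp2}) at times $0$ and $t\le T'$ gives
\[
\big|\#\{i\le\Lambda(t):x_{\sigma(i)}\le z\}-nL(t)F(z)\big|\le2\Delta.
\]
Letting $z\to\infty$ gives $|\Lambda(t)-nL(t)|\le2\Delta$. For $k\le K$ choose $t\le T'$ with $nL(t)=k$, and for $y<1$ choose the largest $z$ with $F(z)=y$. We find
\begin{equation}\label{permdisc}
\big|\#\{i\le k:u_{\sigma(i)}\le y\}-ky\big|\le4\Delta,\qquad k\le K,\quad y\in[0,1],
\end{equation}
the case $y=1$ being trivial. By (\ref{schmidt}), $4\Delta\ge c_S\log K$. Since $K\asymp n$, this proves (a).

For (b), we may assume that $\{D_n\le\veps\}$ is nonempty. Then $4\Delta\ge c_S\log K$. The bound at time zero gives $|nN_2(0)u_j-j|\le\Delta$ and $|N-nN_2(0)|\le\Delta$, so $|Nu_j-j|\le2\Delta$ for all $j$.

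Take order statistics $U_{(j)}$ independent of $\sigma$, and put $U_i=U_{(\sigma(i))}$. The $U_i$ are independent and uniform. On the event in Lemma \ref{order} we have $|U_i-u_{\sigma(i)}|\le5\Delta/N$. If also $D_n\le\veps$, then (\ref{permdisc}) gives $|S(k,y)-ky|\le9\Delta$ for all $k\le K$ and $y\in[0,1]$. The two events are independent, so Lemmas \ref{ball}(a) and \ref{order} give
\[
\prob_n(D_n\le\veps)\le\exp\Big(C\Big(1+\frac N{\Delta^2}\Big)-c\,\Psi\Big(\frac K{81\Delta^2}\Big)\Big).
\]
Here $N\le n$, $K\asymp n$, and $n/\Delta^2=1/(n\veps^2)\ge c_2^{-2}$. For small $c_2$ the second term dominates, and (b) follows. \qed

\section{Construction of accurate mutation orders}\label{constr}

We now prove Theorem \ref{upper}, and work with the quantile state throughout. For a deterministic sequence $s=(s_1,\dots,s_N)$ of real numbers, define
\[
\disc(\sigma;s)=\max_{k\le N}\sup_{u\in\R}\Big|\sum_{i\le k}\big(\one(s_i+x_{\sigma(i)}\le u)-F(u-s_i)\big)\Big|.
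\]
Section \ref{barsec} bounds $D_n$ by the discrepancies for three such sequences. The remaining subsections estimate the probability that these discrepancies are small.

\subsection{Comparison of particle system and barrier solutions}\label{barsec}

\begin{lemma}\label{barrier}
Assume (A). There are $c_0,C_0>0$ such that for $1\le\Delta\le c_0n$ there exist deterministic sequences $s^+,s^-$ with the following property. If $\disc(\sigma;s)\le\Delta$ for each $s\in\{0,s^+,s^-\}$, then $D_n(\sigma)\le C_0\Delta/n$.
\end{lemma}

\begin{proof}
Let $\rho=3\Delta/n$. For $t\ge0$, let $L^\pm$ solve
\begin{align}
L^+(t)&=F_1(t)+\rho+\int L^+(t-x)\,dF(x),\label{lplus}\\
L^-(t)&=(F_1(t)-\rho)_++\int L^-(t-x)\,dF(x).\label{lminus}
\end{align}
Each solution is the convolution of its source term with the renewal measure $\mathcal U=\sum_{j\ge0}(dF)^{*j}$. This measure is locally finite, has infinite mass, and has no atom except at zero. So $L^\pm$ are continuous and nondecreasing on $[0,\infty)$, and
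\begin{equation}\label{close}
|L^\pm(t)-L(t)|\le\rho\,\mathcal U([0,T']),\qquad t\le T'.
\end{equation}
Note that $N_1(0)>0$ because $L(T')>0$. Choose $c_0$ so that $\rho<N_1(0)$ and $L^+(T')<N_2(0)$. Both $L^\pm$ are then unbounded. Put $s_k^\pm=\inf\{t\ge0:nL^\pm(t)\ge k\}$ and $\Lambda^\pm=\lfloor nL^\pm\rfloor$. We have $s_k^\pm\le t$ exactly when $k\le\Lambda^\pm(t)$, and hence
\begin{equation}\label{sumF}
\sum_{i\le k}F(u-s_i^\pm)=\int k\wedge\Lambda^\pm(u-x)\,dF(x).
\end{equation}

We claim that $s_k^+\le\tau_k\le s_k^-$ for $k\le N$. Assume this for all indices below $k$. For $t=\tau_k$, we use (\ref{tau}), (\ref{quant}), (\ref{sumF}), and (\ref{lplus}) to get
\begin{align*}
k&\le Y(t)+\#\{i<k:s_i^++x_{\sigma(i)}\le t\}\\
&\le nF_1(t)+1+\Delta+n\int L^+(t-x)\,dF(x)\le nL^+(t).
\end{align*}
Thus $s_k^+\le\tau_k$. Next take $t=s_k^-$. Then $nL^-(t)=k>0$, so $F_1(t)>\rho$. Also $(k-1)\wedge\Lambda^-(t-x)\ge nL^-(t-x)-1$ for $x\ge0$. Therefore
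\begin{align*}
Y(t)+\#\{i<k:\tau_i+x_{\sigma(i)}\le t\}&\ge Y(t)+\#\{i<k:s_i^-+x_{\sigma(i)}\le t\}\\
&\ge nF_1(t)-2-\Delta+n\int L^-(t-x)\,dF(x)=k+2\Delta-2\ge k.
\end{align*}
By (\ref{tau}), $\tau_k\le s_k^-$. This proves the claim.

For $t\le T'$, the claim gives $\Lambda^-(t)\le\Lambda(t)\le\Lambda^+(t)<N$. By (\ref{close}), all three counts are within $C\Delta$ of $nL(t)$. Together with (\ref{quant}) and $\disc(\sigma;0)\le\Delta$, this shows that (\ref{emp2}) is within $C\Delta$ of $n$ times (\ref{mu2}).

For Species 1, put $u=t+z$. The last term of (\ref{emp1}) lies between the two numbers
\[
\#\{i\le\Lambda^\pm(t):s_i^\pm+x_{\sigma(i)}\le u\}.
\]
By (\ref{sumF}), these are within $\Delta$ of $\int\Lambda^\pm(t\wedge(u-x))\,dF(x)$, and so within $C\Delta$ of $n\int L(t\wedge(u-x))\,dF(x)$. Thus (\ref{emp1}) is within $C\Delta$ of $n$ times (\ref{mu1}).
\end{proof}

\subsection{Balancing with a bounded change of measure}

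We say that a random vector $X$ in a Euclidean space \emph{has parameter $V$} if $\E e^{\langle\theta,X\rangle}\le e^{V\|\theta\|^2}$ for all $\theta$. This implies
\begin{equation}\label{subg}
\prob(|\langle\theta,X\rangle|>t)\le2\exp\big(-t^2/(4V\|\theta\|^2)\big).
\end{equation}
Parameters add for a sum in which each term has its parameter conditionally on the past. Constants in this subsection and the next are absolute.

We use the following result of Kulkarni, Reis, and Rothvoss \cite[Theorem 1]{KRR}. For any vectors $w_1,\dots,w_B$ of Euclidean norm at most one, there are random signs $\zeta_1,\dots,\zeta_B$ such that
\begin{equation}\label{krr}
\E\exp\Big(\frac1{100}\Big\langle\theta,\sum_{b\le k}\zeta_bw_b\Big\rangle^2\Big)\le2\qquad\text{for all }k\le B\text{ and }\|\theta\|=1.
\end{equation}
The first lemma relaxes this bound in exchange for signs which are closer to uniform.

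\begin{lemma}\label{signs}
Let $\|v_1\|,\dots,\|v_M\|\le1$, and let $V\ge1$ be an integer. There is a law for $(\epsilon_1,\dots,\epsilon_M)\in\{-1,1\}^M$, with density at most $e^{2M/V}$ relative to the uniform law, under which each sum $\sum_{i\le k}\epsilon_iv_i$ has parameter $CV$.
\end{lemma}

\begin{proof}
If $M\le V$, use the uniform law. Otherwise, divide the indices into $B\le2M/V$ consecutive blocks of length at most $V$. Independently in each block, choose uniform signs $\epsilon_i'$ conditioned so that all partial sums of $\epsilon_i'v_i$ within the block have norm at most $2\sqrt V$. By Doob's inequality, this condition has probability at least $3/4$.

Given $\epsilon'$, apply (\ref{krr}) to the block sums divided by $2\sqrt V$. Multiplying all the $\zeta_b$ by one independent uniform sign, we may assume that their law is symmetric. Set $\epsilon_i=\zeta_b\epsilon_i'$ for $i$ in block $b$. Each sum $\sum_{i\le k}\epsilon_iv_i$ is symmetric, and lies within $2\sqrt V$ of a sum over complete blocks. By (\ref{krr}), its component $X$ in any unit direction satisfies $\E\exp(X^2/(CV))\le2$. Together with symmetry, this gives parameter $CV$.

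A given $\epsilon$ arises from at most $2^B$ values of $\epsilon'$, each of probability at most $(4/3)^B2^{-M}$. The density is thus at most $(8/3)^B\le e^{2M/V}$.
\end{proof}

To pass from signs to general random variables, we use repeated halving, as in the transference principle \cite{ABN} and its subgaussian form \cite{BJ}. We keep track of the density at each step.

\begin{lemma}\label{select}
Let $\xi_1,\dots,\xi_N$ be independent and finitely valued, with joint law $\prob$. Let $v_i(\xi_i)$ be centered vectors of norm at most one, and let $V\ge1$ be an integer. There is a law $\tilde\prob\le e^{6N/V}\prob$ under which each sum $\sum_{i\le k}v_i(\xi_i)$ has parameter $CV$.
\end{lemma}

\begin{proof}
Choose $q$ with $2^q\ge N$, and draw $2^q$ independent copies of each $\xi_i$, which we call candidates. We halve each list of candidates until one is left. Let $A_\ell(k)$ be the sum over $i\le k$ of the average of $v_i$ over the $i$th list, when the lists have length $2^\ell$. By Hoeffding's lemma, $A_q(k)$ has parameter $N2^{-q}/2\le1$.

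For $\ell=q-1,\dots,0$, pair consecutive candidates in each list of length $2^{\ell+1}$. A pair $(\xi,\xi')$ in list $i$ gives the vector $(v_i(\xi)-v_i(\xi'))/2$. Order these $2^\ell N$ vectors by $i$, and apply Lemma \ref{signs} with $3^\ell V$ in place of $V$. Keep $\xi$ if the sign is positive and $\xi'$ otherwise. Then $A_\ell(k)-A_{\ell+1}(k)$ is $2^{-\ell}$ times a signed partial sum, so it has conditional parameter $C(3/4)^\ell V$. Summing over $\ell$, we see that $A_0(k)$ has parameter $CV$.

Let $\tilde\prob$ be the law of the surviving candidates. With uniform signs at every step this law would be $\prob$. Hence its density is at most $\exp(\sum_{\ell\ge0}2(2/3)^\ell N/V)=e^{6N/V}$.
\end{proof}

\subsection{Discrepancy estimates for general data}

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. We realize the uniform mutation order by letting $\sigma(i)$ be the rank of $U_i$.

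\begin{lemma}\label{mono}
Suppose we are given nine families $(G_1,\dots,G_N)$ of continuous nondecreasing functions from $\R$ to $[0,1]$. If $N$ is large and $C\log^{3/2}N\le\Delta\le c\sqrt N$, then with probability at least $\exp(-C\Psi(N/\Delta^2))$ every family satisfies
\[
\Big|\sum_{i\le k}\big(\one(U_i\le G_i(u))-G_i(u)\big)\Big|\le3\Delta\qquad\text{for all }k\le N,\ u\in\R.
\]
\end{lemma}

\begin{proof}
Extend the monotone curve $u\mapsto(G_i(u))_{i\le N}$ by line segments so that it runs from $(0,\dots,0)$ to $(1,\dots,1)$, and parametrize it by the average of its coordinates. We may thus assume that the $G_i$ are continuous distribution functions on $[0,1]$ with $\sum_iG_i(u)=Nu$. For each family put $Z_i=G_i^{-1}(U_i)$. Let $\chi$ be the counting measure of the points $(i/N,Z_i)$ minus its expectation.

Let $q=\lceil\log_2N\rceil$. By monotonicity, it suffices to show that $|\chi|\le2\Delta$ on all rectangles $(0,w]\times(0,u]$ with $w,u\in2^{-q}\Z\cap[0,1]$. Indeed, every $k$ has the form $\lfloor Nw\rfloor$, and rounding $u$ changes an expected count by at most one. Put $R=N/\Delta^2$, which we may assume is large, and $H=q\wedge\lceil5\log_2R\rceil$.

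We first consider \emph{coarse} rectangles, for which $w,u\in2^{-H}\Z$. Let $v_i$ be the vector with coordinates $\one(Z_i\in J)-\prob(Z_i\in J)$, indexed by the nine families and the dyadic intervals $J$ of lengths $2^{-1},\dots,2^{-H}$. These vectors are independent, centered, and finitely valued, and $\|v_i\|^2\le18H$. The value of $\chi$ on a coarse rectangle is a sum of at most $H$ coordinates of a partial sum of the $v_i$. Under the law given by Lemma \ref{select}, its absolute value exceeds $\Delta$ with probability at most $2\exp(-c\Delta^2/(VH^2))$, by (\ref{subg}).

Take $V=\lfloor c'\Delta^2/H^3\rfloor$ with $c'$ small. The lower bound on $\Delta$ ensures $V\ge1$. A union bound over $9\cdot4^H$ rectangles shows that, with probability at least $1/2$ under the new law, $|\chi|\le\Delta$ on all coarse rectangles. Under the original law, this event has probability at least
\begin{equation}\label{coarse}
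\tfrac12e^{-6N/V}\ge\exp(-C\Psi(R)).
\end{equation}
If $H=q$, we are done.

Otherwise $R^5\le2^H<N$, and so $\Delta\ge N^{2/5}$. Say that a product of dyadic intervals has level $j$ if its shorter side has length $2^{-j}$. Using the binary expansions of $w$ and $u$, we partition $(0,w]\times(0,u]$ into a coarse rectangle and at most $2j+1$ products of each level $j$, for $H<j\le q$. Since $\sum_{j>H}(2j+1)/j^3\le1$, it is enough to have $|\chi|\le\Delta/j^3$ on every product of level $j$.

Such a product has expected count at most $N2^{-j}+1\le3N2^{-j}$. By Bernstein's inequality, the required bound fails on it with probability at most
\[
2\exp\Big(-c\min\Big(\frac{2^j}{Rj^6},\frac\Delta{j^3}\Big)\Big)\le2\exp(-c2^{3j/10}).
\]
Here we used $R\le2^{j/5}$ and $\Delta\ge2^{2(j-1)/5}$. There are at most $4^{j+1}$ products of level $j$ for each family. The total failure probability is thus at most $C\exp(-c2^{3H/10})\le C\exp(-cR^{3/2})$. For large $R$ this is less than half the right side of (\ref{coarse}).
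\end{proof}

\begin{lemma}\label{general}
Let $\mathcal S=\{0,s^+,s^-\}$, where $s^\pm\in\R^N$ are arbitrary. If $N$ is large and $C\log^{3/2}N\le\Delta\le c\sqrt N$, then
\begin{equation}\label{count}
\prob\Big(\max_{s\in\mathcal S}\disc(\sigma;s)\le8\Delta\Big)\ge\exp\big(-C\Psi(N/\Delta^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\Delta/N$. Apply Lemma \ref{mono} to the functions $F(u-s_i)+a$, truncated to $[0,1]$, for $s\in\mathcal S$ and $a\in\{0,\pm5\eta\}$. On the resulting event, the family with $s=0$ and $a=0$ gives
\begin{equation}\label{rank1}
|\#\{i\le N:U_i\le y\}-Ny|\le3\Delta,\qquad y\in[0,1].
\end{equation}
Taking $y=U_i$ and using (\ref{quant}), we obtain
\begin{equation}\label{rank2}
|F(x_{\sigma(i)})-U_i|\le4\eta.
\end{equation}
Hence $\one(U_i\le F(z)-5\eta)\le\one(x_{\sigma(i)}\le z)\le\one(U_i\le F(z)+5\eta)$ for all $z$. Set $z=u-s_i$ and sum over $i\le k$. The families with $a=\pm5\eta$ give $\disc(\sigma;s)\le3\Delta+5N\eta=8\Delta$.
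\end{proof}

\subsection{Discrepancy estimates for doubling data}

To save a factor $\sqrt{\log N}$, we locate each $U_i$ in $O(\log N)$ rounds and balance each round separately. The doubling condition ensures that the error made in one round has a single spatial scale.

\begin{lemma}\label{doubling}
If $\bar f_2$ is doubling, then (\ref{count}) holds for large $N$ and $C\log N\le\Delta\le c\sqrt N$, with constants depending only on $\beta$.
\end{lemma}

\begin{proof}
By Lemma \ref{general} we may assume $\Delta\le N^{1/4}$. Put $\eta=\Delta/N$, so that $5\eta<1$. After an affine change of variable, the support of $dF$ is $[0,1]$.

Extend $dF$ to a measure $\lambda$ on $[-1,2]$ by reflecting at $0$ and $1$, and put $\tilde F(z)=\lambda((-\infty,z])-1$ for all real $z$. Then $F$ is the truncation of $\tilde F$ to $[0,1]$. Define $\alpha\in(0,1]$ by $2^{-\alpha}=1-\beta$. For intervals $I\subset I'\subset[-1,2]$,
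\begin{equation}\label{holder}
\lambda(I)\le C(|I|/|I'|)^\alpha\lambda(I').
\end{equation}
To see this when $I'\subset[0,1]$, bisect $I'$ through $l=\lfloor\log_2(|I'|/|I|)\rfloor$ generations. Each piece has mass at most $2^{-\alpha l}\lambda(I')$, and two pieces cover $I$. The general case follows by folding $[-1,2]$ onto $[0,1]$, which changes the length and mass of an interval by factors between $1/3$ and $1$.

Let $\mathcal P_0=\{[0,1]\}$, and obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by bisecting each interval of mass greater than $\eta$. Such an interval has length $2^{-j}$. For $h=\lceil\alpha^{-1}\log_2N\rceil$, all intervals of $\mathcal P_h$ have mass at most $\eta$. Call the intervals $F(I)$, for $I\in\mathcal P_j$, the cells of round $j$. Let $p_{i,j}$ be the distribution function of the uniform law on the cell of round $j$ which contains $U_i$. For each $i$, this is a martingale in $j$.

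For continuous, compactly supported functions $g$ on $\R$, consider the inner product norm
\[
\|g\|_*^2=\sum_{k\in\Z}g(k)^2+\sum_{l\ge1}2^{\alpha l/2}\sum_{k\in\Z}\big(g((k+1)2^{-l})-g(k2^{-l})\big)^2.
\]
Telescoping along the binary expansion of $u$ gives
\begin{equation}\label{eval}
|g(u)|\le\|g\|_*\sum_{l\ge0}2^{-\alpha l/4}\le C\|g\|_*.
\end{equation}
Condition on the cells of round $j$. For $s\in\mathcal S$ and $a\in\{0,\pm5\eta\}$, define
\[
g_i^{s,a}(u)=(p_{i,j+1}-p_{i,j})\big(\tilde F(2^{-j}u-s_i)+a\big).
\]
We claim that $\|g_i^{s,a}\|_*\le C$.

Let $F(I)$ be the cell containing $U_i$, and let $w=\lambda(I)$. If $w\le\eta$, the function is zero. Otherwise $|I|=2^{-j}$. The difference $p_{i,j+1}-p_{i,j}$ then vanishes outside $F(I)$, is bounded by one, has total variation at most two, and has Lipschitz constant at most $1/(\beta w)$. Let
\[
I^*=\{z:\operatorname{dist}(\tilde F(z),F(I))\le5\eta\}.
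\]
This is an interval with $I\subset I^*\subset[-1,2]$ and $\lambda(I^*)\le11w$. Applying (\ref{holder}) to $I\subset I^*$ gives $|I^*|\le C2^{-j}$. Applying it to other subintervals of $I^*$ gives
\[
|\tilde F(z)-\tilde F(z')|\le Cw(2^j|z-z'|)^\alpha,\qquad z,z'\in I^*.
\]
So $g_i^{s,a}$ is supported in an interval of length at most $C$, has total variation at most two, and is $\alpha$-H\"older with constant $C$. The sum of its squared increments at scale $2^{-l}$ is therefore at most $C2^{-\alpha l}$. This proves the claim.

Given the cells of round $j$, the vectors $v_i=(g_i^{s,a})_{s,a}$ are independent, centered, and finitely valued. They have norm at most $C$ in the direct sum of nine copies of $\|\cdot\|_*$, and their values span a Euclidean space. Use Lemma \ref{select} to choose the conditional law of the cells of round $j+1$. Doing so for $j=0,\dots,h-1$ produces a law with density at most $e^{6hN/V}$. By (\ref{eval}), under this law each of the real random variables
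\[
W^{s,a}(k,u)=\sum_{i\le k}(p_{i,h}-p_{i,0})\big(\tilde F(u-s_i)+a\big)
\]
has parameter $CVh$.

For each $(s,a)$, choose $u_0<\dots<u_N$ with $\sum_{i\le N}p_{i,0}(\tilde F(u_l-s_i)+a)=l$. Take $V=\lfloor c'\Delta^2/\log^2N\rfloor$ with $c'$ small. The lower bound on $\Delta$ ensures $V\ge1$. By (\ref{subg}), with probability at least $1/2$ under the new law, all $9N(N+1)$ values $|W^{s,a}(k,u_l)|$ are at most $\Delta$. The function $W^{s,a}(k,\cdot)$ vanishes outside $[u_0,u_N]$. Between the points $u_l$ we use monotonicity of $p_{i,h}$ and $p_{i,0}$, and obtain
\begin{equation}\label{wbound}
|W^{s,a}(k,u)|\le\Delta+1\le2\Delta\qquad\text{for all }s,a,k,u.
\end{equation}
Under the original law, (\ref{wbound}) has probability at least $\frac12e^{-6hN/V}$. This is at least $\exp(-C\Psi(N/\Delta^2))$, because $\log N\le2\log(N/\Delta^2)$.

It remains to bound the discrepancies on the event (\ref{wbound}). Cells of round $h$ have length at most $\eta$, so $p_{i,h}(y-\eta)\le\one(U_i\le y)\le p_{i,h}(y+\eta)$. With $s=0$ and $a=0$, this gives (\ref{rank1}), and hence (\ref{rank2}). It follows that
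\[
p_{i,h}(\tilde F(z)-5\eta)\le\one(x_{\sigma(i)}\le z)\le p_{i,h}(\tilde F(z)+5\eta),\qquad z\in\R.
\]
Finally, $|p_{i,0}(\tilde F(z)\pm5\eta)-F(z)|\le5\eta$. Setting $z=u-s_i$ and summing gives $\disc(\sigma;s)\le7\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $\Delta=n\veps/(8C_0)$. Take the sequences $s^\pm$ from Lemma \ref{barrier}, with $8\Delta$ in place of $\Delta$. The event in (\ref{count}) then implies $D_n\le\veps$. Since $N\asymp n$, Lemma \ref{general} applies if $C_1$ is large and $c_4$ is small, and $\Psi(N/\Delta^2)\le C\Psi(1/(n\veps^2))$. For doubling data, use Lemma \ref{doubling} instead. \qed

\section{Proof of Theorem \ref{counter}}\label{example}

We construct data for which the kinetic equations prescribe a fraction $\theta$ of a mutation at each of many pairs of a time and a position. The particle system must round these fractions to integers. The link between such rounding and Tusn\'ady's problem is noted in \cite[Section 2.2]{ABN}. We need the following version of Wei's lower bound, in which colors are replaced by arbitrary nonnegative integers.

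\begin{lemma}\label{round}
There is an absolute $c>0$ with the following property. For every large integer $A$ and every $\Theta\subset(0,1/2]$ with at most $2^A$ elements, there is a permutation $\pi$ of $\{1,\dots,A\}$ such that
\[
\max_{k,l\le A}\Big|\sum_{i\le k}(z_i-\theta)\one(\pi(i)\le l)\Big|>c\,\theta\log^{3/2}A
\]
for all $\theta\in\Theta$ and all nonnegative integers $z_1,\dots,z_A$.
\end{lemma}

\begin{proof}
If $\sum_iz_i>3A/4$, take $k=l=A$. There are at most $\binom{2A}A\le4^A$ other vectors $z$. Fix one of them, and fix $\theta$. The vector has $K\ge A/4$ zero coordinates $i_1<\dots<i_K$.

Let $\pi(i)$ be the rank of $U_i$ among independent uniform variables $U_1,\dots,U_A$. Condition on those $U_i$ with $z_i\ne0$. Then
\[
\sum_{i\le i_k}(z_i-\theta)\one(U_i\le y)=-\theta\big(S(k,y)-g(k,y)\big),
\]
where $S$ is formed from $U_{i_1},\dots,U_{i_K}$ and $g$ is fixed. By Lemma \ref{ball}(b), the desired inequality fails with probability at most $e^{-12K}\le e^{-3A}$. Since $2^A4^Ae^{-3A}<1$, some $\pi$ works for all $\theta$ and $z$.
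\end{proof}

Fix $r\ge1$. For $p\ge1$ put
\[
A_p=2^p,\qquad w_p=\frac1{20A_p^3},\qquad m_p=w_p^{r+2},\qquad\Theta_p=\{2nm_p^2:n\ge1\}\cap(0,1/2].
\]
Choose $p_0$ so that, for $p\ge p_0$, we have $|\Theta_p|\le m_p^{-2}\le2^{A_p}$ and Lemma \ref{round} applies to $A_p$ and $\Theta_p$. Let $\pi_p$ be the resulting permutation. Define the \emph{sites}
\[
a_{p,i}=A_p^{-1}+(i-\tfrac12)A_p^{-2},\qquad p\ge p_0,\quad1\le i\le A_p.
\]
The open intervals $O_{p,i}$ with center $a_{p,i}$ and length $A_p^{-2}$ are pairwise disjoint subsets of $(0,1)$.

Let $\varphi$ be a smooth probability density supported in $[-1,1]$, and let $\varphi_p(x)=m_pw_p^{-1}\varphi(x/w_p)$. With $m_*=\frac12-\sum_{p\ge p_0}A_pm_p>0$, set
\begin{align*}
\bar f_1(x)&=\sum_{p,i}\varphi_p(x-a_{p,i})+m_*\varphi(x-10),\\
\bar f_2(x)&=\sum_{p,i}\varphi_p\big(x-3+a_{p,i}-5w_p\pi_p(i)\big)+m_*\varphi(x-10).
\end{align*}
Each site thus has one bump of mass $m_p$ in each density. Its bump in $\bar f_1$ lies in $O_{p,i}$. Since $(5A_p+1)w_p<A_p^{-2}/2$, its bump in $\bar f_2$ lies in $3-O_{p,i}$. The bumps have disjoint supports, and $\|\varphi_p\|_{C^r}\le Cw_p\to0$, so both densities are $C^r$. We have $N_1(0)=N_2(0)=1/2$.

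The support of $\bar f_2$ lies in $[2,11]$, so no converted particle reaches the origin by time $1$. Likewise $L=F_1$ on $[0,1]$. In particular $L(1)=\frac12-m_*\in(0,\frac12)$, and (A) holds with $T'=1$.

Fix a large $n$ and any mutation order from the quantile state. The removal times up to time $1$ are the $y_i$ in $[0,1]$, and there are fewer than $N$ of them. Consider the measures
\[
\Gamma^n=\sum_{k:\tau_k\le1}\delta_{(\tau_k,x_{\sigma(k)})},\qquad
\Gamma=2n\,\one(s\le1)\bar f_1(s)\bar f_2(x)\,ds\,dx.
\]
Both are carried by $\supp\bar f_1\times\supp\bar f_2$. Let $t\le1$ and $3<u\le4$. Since $\bar f_1$ vanishes on $[1,9]$, (\ref{mu1}) and (\ref{emp1}) show that the masses which $\Gamma$ and $\Gamma^n$ give to $\{s\le t,\ 3<s+x\le u\}$ are $n\mu_1(t,(3-t,u-t])$ and $n\mu_1^n(t,(3-t,u-t])$. These differ by at most $2nD_n$.

Let $p$ be the least index for which $\theta:=2nm_p^2\le1/2$. For large $n$ we have $p>p_0$. Since $m_{p-1}=8^{r+2}m_p$ and $n\le m_p^{-2}$,
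\begin{equation}\label{theta}
\theta\in\Theta_p,\qquad\theta>2^{-6r-13},\qquad\log A_p\ge c\log n.
\end{equation}
Write $A,w,\pi$ for $A_p,w_p,\pi_p$. For $1\le k,l\le A$, let
\[
R_{k,l}=\big\{(s,x):A^{-1}<s\le A^{-1}+kA^{-2},\ \ 3<s+x\le3+(5l+2)w\big\}.
\]
Subtracting the preceding comparison at two times gives
\begin{equation}\label{boxes}
|\Gamma^n(R_{k,l})-\Gamma(R_{k,l})|\le4nD_n.
\end{equation}

We now identify the points $(s,x)\in\supp\bar f_1\times\supp\bar f_2$ which lie in $R_{k,l}$. The first condition in $R_{k,l}$ says that $s$ belongs to the bump of a site $a_{p,i}$ with $i\le k$. The second then implies
\[
|3-x-a_{p,i}|\le(5A+3)w<A^{-2}/2.
\]
Hence $x\in3-O_{p,i}$, and $x$ belongs to the bump of the same site. For $s$ and $x$ in the two bumps of this site, $|s+x-3-5w\pi(i)|\le2w$. The second condition therefore holds exactly when $\pi(i)\le l$.

Let $z_i$ be the $\Gamma^n$ measure of the product of the supports of these two bumps. It is a nonnegative integer, while the $\Gamma$ measure of the same product is $2nm_p^2=\theta$. We conclude that
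\[
\Gamma^n(R_{k,l})-\Gamma(R_{k,l})=\sum_{i\le k}(z_i-\theta)\one(\pi(i)\le l).
\]
By (\ref{boxes}), Lemma \ref{round}, and (\ref{theta}),
\[
4nD_n\ge c\,\theta\log^{3/2}A\ge c\log^{3/2}n.
\]
This proves Theorem \ref{counter}. \qed

\medskip
The last argument uses the fact that particles start in the supports of their densities. We do not know whether the bound $\log^{3/2}n/n$ can also be forced when the initial state may be chosen freely.

\end{document}
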